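# Order-Value Optimization: a Brøndsted–Rockafellar Theorem for Interior ε-Optimal Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cauchy method for Order-Value Optimization (OVO) treats as active every function whose value is within a fixed $\varepsilon$ of the $p$-th smallest one. We ask whether the resulting $\varepsilon$-optimal points are close to points that are nearly stationary with respect to the exactly active functions. Suppose that the gradients are $L$-Lipschitz. We prove that an $\varepsilon$-optimal point at distance at least $\sqrt{\varepsilon/L}$ from the boundary of the domain lies within $\sqrt{\varepsilon/L}$ of a point where a convex combination of exactly active gradients has norm at most $13\sqrt{L\varepsilon}$. The constants do not depend on the norm, the dimension, the number of functions or $p$, and no nondegeneracy is assumed. For affine functions on $\mathbb R^n$, any distance $r$ can be combined with the residual $3\varepsilon/r$, and the point is found by solving at most $m+1$ convex programs, where $m$ is the number of functions. For sufficiently smooth functions and almost all additive shifts, the combination is a Clarke subgradient. No other min-max combination of the functions has this last property. At the boundary of the domain the result fails, except in the Minimax case.

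**Key words:** Order-Value Optimization, optimality conditions, Brøndsted–Rockafellar theorem, Clarke subdifferential, error bounds.

## 1 Introduction

Let $f_1,\dots,f_m$ be differentiable functions of $x\in\mathbb R^n$, with gradients $g_j=\nabla f_j$, and let $p\in\{1,\dots,m\}$. The Order-Value function $f$ assigns to $x$ the $p$-th smallest of the numbers $f_1(x),\dots,f_m(x)$. Its minimization over a closed convex set $\Omega$ is the OVO problem of Andreani, Dunder and Martínez [2]. For $\varepsilon\ge0$, put

$$I_\varepsilon(x)=\{j \mid |f_j(x)-f(x)|\le\varepsilon\},\qquad G_\varepsilon(x)=\operatorname{conv}\{g_j(x)\mid j\in I_\varepsilon(x)\}.$$

In [2], a point $x\in\Omega$ is called $\varepsilon$-optimal if no $d$ with $x+d\in\Omega$ satisfies $g_j(x)^Td<0$ for all $j\in I_\varepsilon(x)$. For interior $x$ this means that $0\in G_\varepsilon(x)$. The Cauchy method of [2] works with a fixed $\varepsilon>0$, and its limit points are $\varepsilon$-optimal.

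We ask what this says about the exact condition. If $0\in G_\varepsilon(x)$, must there be a point $y$ near $x$ such that $G_0(y)$ contains a short vector?

For $p=m$ and convex $f_j$ the answer is classical. An $\varepsilon$-optimal point minimizes $f$ up to $\varepsilon$, so the Brøndsted–Rockafellar theorem [3] gives, for each $r>0$, a point within distance $r$ that has a subgradient of norm at most $\varepsilon/r$. For $p<m$ there are two obstacles.

(1) An $\varepsilon$-optimal point need not be approximately minimal, even locally. The functions whose gradients cancel may all lie above $f$, and then they give no lower bound for it.

(2) These functions must be made equal to one another, and their common value must also rank in the $p$-th place. While they are being equalized, any number of other functions can cross them.

We show that the answer is nevertheless positive, with absolute constants. The proof solves one penalized minimization problem and, if that fails, one penalized *maximization* problem. If both fail, they fail in opposite directions, and the required point lies on the segment between their solutions.

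Section 2 treats affine functions and gives an algorithm that finds the point. Section 3 extends the result to smooth functions and relates it to the Cauchy method and to Clarke stationarity. Section 4 shows by examples what cannot be improved, and settles the case of boundary points. Earlier work is discussed in the last section.

## 2 The affine case

Throughout the paper, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^n$, $\|\cdot\|_*$ is its dual, and $\operatorname{dist}_*$ is the distance in the dual norm. We use two elementary facts.

- If every $f_j$ changes by at most $\beta$, so does $f$. In particular, $f$ is continuous.
- Replacing each $f_j$ by $-f_j$ and $p$ by $m+1-p$ replaces $f$ by $-f$ and leaves $I_\varepsilon$ unchanged. We call this the *reflected* problem.

In this section $\Omega=\mathbb R^n$ and $f_j(y)=b_j+g_j^Ty$. For a nonempty index set $K$, define

$$\delta(K)=\operatorname{dist}_*\big(0,\operatorname{conv}\{g_j\mid j\in K\}\big).$$

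We say that $K$ is *tied at $y$ at level $t$* if $f_j(y)=t$ for all $j\in K$.

Fix a nonempty set $J$ and a number $\gamma>\delta(J)$. Let $h_j=f_j+\gamma\|\cdot\|$. The $p$-th smallest of the $h_j$ is $h=f+\gamma\|\cdot\|$. For $A\supset J$, consider the convex subproblem

$$\text{Minimize } H_A(y)\equiv\max_{j\in A}h_j(y). \tag{1}$$

Since $H_A(y)\ge\min_{j\in J}b_j+(\gamma-\delta(J))\|y\|$, this problem has a solution. We write $x_A$ for the solution returned by the solver, which need not be unique, and $w(A)$ for the optimal value. For the norm $\|\cdot\|_\infty$, (1) is a linear program.

The algorithm below looks for a set $A$ such that $h$ equals $w(A)$ at a solution of (1). It keeps a reference point $c$, which tells it what index to try next.

**Algorithm 2.1**

**Step 0.** (Initialization) Set $A\leftarrow J$, $c\leftarrow0$, and compute $x_A$. If $h(x_A)\le w(A)$, stop with $z=x_A$.

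**Step 1.** (Trial index) Choose $e$ such that

$$h_e(c)\le h(c)\quad\text{and}\quad h_e(x_A)>w(A). \tag{2}$$

Set $B=A\cup\{e\}$ and compute $x_B$.

**Step 2.** (Comparison)

(i) If $h(x_B)=w(B)$, set $A\leftarrow B$ and stop with $z=x_B$.

(ii) If $h(x_B)>w(B)$, set $A\leftarrow B$ and go to Step 1.

(iii) If $h(x_B)<w(B)=w(A)$, stop with a point $z\in[x_A,x_B]$ such that $h(z)=w(A)$.

(iv) If $h(x_B)<w(B)$ and $w(A)<w(B)$, set $c\leftarrow x_B$ and go to Step 1.

The next lemma says that the algorithm either reaches the level of $f$ or stays above it, and that in the second case only indices of $J$ are involved.

**Lemma 2.1.** *Let $\tau=\max\{f(0),\max_{j\in J}b_j\}$. Algorithm 2.1 is well defined and stops after at most $m$ subproblems. There is a set $K$ with $\delta(K)\le\gamma$ that is tied at $z$ at a level $t$ satisfying*

$$\max_{j\in J}f_j(z)\le t\le\tau-\gamma\|z\|. \tag{3}$$

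*Moreover, one of the following holds:*

*(a) $t=f(z)$;*

*(b) $t>f(z)$, $K\subset J$, and the algorithm stopped at Step 0.*

*Proof.* Whenever Step 1 is reached, we have $h(x_A)>w(A)$. So at most $p-1$ indices satisfy $h_e(x_A)\le w(A)$. At least $p$ indices satisfy $h_e(c)\le h(c)$. Hence an index satisfying (2) exists, and it does not belong to $A$.

Define $\sigma=\max\{h(c),H_A(c)\}$. Initially $\sigma=\tau$. By (2),

$$w(A)\le w(B)\le H_B(c)\le\sigma.$$

Case (ii) leaves $\sigma$ unchanged, and after case (iv) we have $\sigma\le w(B)$. Therefore $\sigma$ never increases, and every optimal value that is computed is at most $\tau$.

In case (iii), $H_A(x_B)\le w(B)=w(A)$. So the whole segment $[x_A,x_B]$ consists of minimizers of $H_A$. The function $h-w(A)$ is positive at one end and negative at the other, so $z$ exists.

We now show that no index is chosen twice. An index added in case (ii) stays in $A$ and cannot be chosen again. Suppose that $e$ is chosen in an iteration that ends in case (iv), with current set $A_1$, and let $w_1=w(A_1\cup\{e\})$. Suppose that $e$ is chosen again later.

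At that later time, $c$ is the point produced by the most recent occurrence of case (iv), possibly the one just mentioned. Let $A_2\supset A_1$ be the set $A$ of that occurrence and $w_2$ its value $w(B)$. Since $\sigma$ does not increase, $w_2\le w_1$. Moreover,

$$h_e(c)\le h(c)<w_2,\qquad H_{A_2}(c)\le w_2,\qquad H_{A_2}(x_{A_2})<w_2.$$

Move slightly from $c$ towards $x_{A_2}$. Then $h_e$ stays below $w_2$ by continuity, and $H_{A_2}$ is below $w_2$ by convexity. Thus

$$w_1\le w(A_2\cup\{e\})<w_2\le w_1,$$

a contradiction. So at most $1+m-|J|\le m$ subproblems are solved.

At termination, $z$ minimizes $H_A$. Let $t=\max_{j\in A}f_j(z)$, and let $K$ be the set of indices of $A$ that attain this maximum. The optimality condition for (1) is

$$0\in\operatorname{conv}\{g_j\mid j\in K\}+\gamma\,\partial\|\cdot\|(z),$$

which gives $\delta(K)\le\gamma$. Inequality (3) follows from $A\supset J$ and $t+\gamma\|z\|=w(A)\le\tau$. Finally, either $h(z)=w(A)$, which is (a), or the algorithm stopped at Step 0 with $h(z)<w(J)$, which is (b). $\square$

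The main theorem follows by using Lemma 2.1 once in each direction.

**Theorem 2.1.** *Assume that $f_1,\dots,f_m$ are affine. Let $x\in\mathbb R^n$, $\varepsilon\ge0$, $v\in G_\varepsilon(x)$ and $r>0$. Then there exists $y$ such that*

$$\|y-x\|\le r,\qquad \operatorname{dist}_*(v,G_0(y))\le\frac{3\varepsilon}{r},\qquad |f(y)-f(x)-v^T(y-x)|\le2\varepsilon. \tag{4}$$

*If $v$ is given as a convex combination of the $g_j$, $j\in I_\varepsilon(x)$, then $y$ can be computed by solving at most $m+1$ subproblems of the form (1) and at most one scalar equation on a segment.*

*Proof.* If $\varepsilon=0$, take $y=x$. Assume that $\varepsilon>0$. Subtracting the same affine function from all the $f_j$ does not alter their order. So we may assume that $x=0$, $f(0)=0$ and $v=0$. Let $J=I_\varepsilon(0)$. Then $|b_j|\le\varepsilon$ for $j\in J$, and there are convex weights $\lambda_j$, $j\in J$, with $\sum\lambda_jg_j=0$. Passing to the reflected problem if necessary, we may also assume that $\sum\lambda_jb_j\ge0$. Consequently,

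$$\max_{j\in J}f_j(y)\ge\sum_{j\in J}\lambda_jf_j(y)\ge0\quad\text{for all }y. \tag{5}$$

Apply Lemma 2.1 to $J$ with $\gamma=\varepsilon/r$. We obtain a point $u$ and a set $K$, tied at $u$ at a level $t$, with $\delta(K)\le\varepsilon/r$. By (3) and (5),

$$0\le t\le\varepsilon-\frac\varepsilon r\|u\|.$$

So $\|u\|\le r$ and $t\in[0,\varepsilon]$. If $t=f(u)$, then $K\subset I_0(u)$ and $y=u$ satisfies (4). Otherwise,

$$t>f(u),\qquad K\subset J, \tag{6}$$

and only one subproblem has been solved.

In this case apply Lemma 2.1 to the reflected problem, with $K$ in place of $J$ and $\gamma=3\varepsilon/r>\delta(K)$. Since $K\subset J$, the number $\tau$ is again at most $\varepsilon$. In terms of the original functions, we obtain a point $z$ and a set $K'$, tied at $z$ at a level $t'$, such that $\delta(K')\le3\varepsilon/r$ and

$$-\varepsilon+\frac{3\varepsilon}r\|z\|\le t'\le\min_{j\in K}f_j(z)\le\varepsilon+\frac\varepsilon r\|z\|.$$

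For the last inequality, average the $f_j(z)$, $j\in K$, with weights that attain $\delta(K)$. It follows that $\|z\|\le r$ and $t'\in[-\varepsilon,2\varepsilon]$. If $t'=f(z)$, then $y=z$ satisfies (4). Otherwise,

$$t'<f(z),\qquad K'\subset K. \tag{7}$$

Assume, then, that both (6) and (7) hold. The set $K'$ is tied at $z$. It is also tied at $u$, because it is contained in $K$. Since the functions are affine, $K'$ is tied at every point of the segment $[u,z]$. Its level is above $f$ at $u$ and below $f$ at $z$. Hence it equals $f(y)$ at some $y\in[u,z]$. At this point $K'\subset I_0(y)$, $\|y\|\le r$, and $f(y)$ lies between $t$ and $t'$. So (4) holds.

In every case at most $m+1$ subproblems were solved. A segment was searched at most once, since each such search ends the construction. $\square$

There are only finitely many sets $K$, so the residual in (4) vanishes once $r$ is large enough.

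**Corollary 2.1.** *Assume that the $f_j$ are affine and $\Omega=\mathbb R^n$. Let $\delta_{min}$ be the smallest positive value of $\delta(K)$, or $\infty$ if there is none. Then every $\varepsilon$-optimal point is within distance $3\varepsilon/\delta_{min}$ of a $0$-optimal point. Moreover, for every $p$,*

$$\bigcup_{y\in\mathbb R^n}G_0(y)=\operatorname{conv}\{g_1,\dots,g_m\}. \tag{8}$$

*Proof.* For $r>3\varepsilon/\delta_{min}$, Theorem 2.1 gives a point $y$ within distance $r$ such that $\delta(I_0(y))<\delta_{min}$, that is, $0\in G_0(y)$. The set of $0$-optimal points is closed, so the first statement follows. For (8), let $v$ belong to the right-hand side. Subtract $v^Ty$ from all the functions, and take $\varepsilon$ so large that $I_\varepsilon(0)$ contains every index. Then the origin is $\varepsilon$-optimal, and the first statement applies. $\square$

## 3 Smooth functions

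We now assume that, for $j=1,\dots,m$,

$$\|g_j(y)-g_j(y')\|_*\le L\|y-y'\| \tag{9}$$

on the set under consideration. Ties between nonlinear functions are not preserved along segments, so the proof of Theorem 2.1 cannot be repeated. Instead, we apply that theorem to successive linearizations.

**Theorem 3.1.** *Let $\varepsilon\ge0$, $v\in G_\varepsilon(x)$ and $r>0$. Assume that (9) holds on the closed ball with center $x$ and radius $r$. Then this ball contains a point $y$ such that*

$$\operatorname{dist}_*(v,G_0(y))\le\frac{6\varepsilon}r+7Lr,\qquad |f(y)-f(x)-v^T(y-x)|\le5(\varepsilon+Lr^2).$$

*Proof.* Define $r_k=2^{-k-1}r$ for $k\ge0$. Put $\varepsilon_0=\varepsilon$ and $\varepsilon_{k+1}=Lr_k^2$. Starting with $x_0=x$ and $v_0=v$, we construct points $x_k$ and vectors $v_k\in G_{\varepsilon_k}(x_k)$.

Given $x_k$ and $v_k$, let $\hat f_j$ be the linearization of $f_j$ at $x_k$, and let $\hat f$ be the corresponding Order-Value function. Apply Theorem 2.1 to the $\hat f_j$, with data $x_k,\varepsilon_k,v_k,r_k$. We obtain a point $x_{k+1}$ with $\|x_{k+1}-x_k\|\le r_k$. We also obtain convex weights $\nu_j$, supported on indices with $\hat f_j(x_{k+1})=\hat f(x_{k+1})$, such that

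$$\Big\|\sum\nu_jg_j(x_k)-v_k\Big\|_*\le\frac{3\varepsilon_k}{r_k}.$$

Since $\sum r_k=r$, the point $x_{k+1}$ stays in the ball. By (9), at $x_{k+1}$ we have $|f_j-\hat f_j|\le Lr_k^2/2$ for all $j$, and therefore $|f-\hat f|\le Lr_k^2/2$. So the support of $\nu$ is contained in $I_{\varepsilon_{k+1}}(x_{k+1})$. Define $v_{k+1}=\sum\nu_jg_j(x_{k+1})$. Then $v_{k+1}\in G_{\varepsilon_{k+1}}(x_{k+1})$ and

$$\|v_{k+1}-v_k\|_*\le\frac{3\varepsilon_k}{r_k}+Lr_k.$$

The term $3\varepsilon_k/r_k$ equals $6\varepsilon/r$ for $k=0$ and $6\cdot2^{-k}Lr$ for $k\ge1$. Hence

$$\sum_{k\ge0}\|v_{k+1}-v_k\|_*\le\frac{6\varepsilon}r+7Lr. \tag{10}$$

Thus $x_k\to y$ and $v_k\to\bar v$ for some $y$ in the ball and some $\bar v$. Since $\varepsilon_k\to0$, continuity gives $I_{\varepsilon_k}(x_k)\subset I_0(y)$ for large $k$. So $\bar v\in G_0(y)$, and (10) proves the first estimate.

By the last inequality of (4),

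$$|f(x_{k+1})-f(x_k)-v^T(x_{k+1}-x_k)|\le2\varepsilon_k+\frac L2r_k^2+\|v_k-v\|_*\,r_k.$$

We sum over $k$, using (10), $v_0=v$ and $\sum_{k\ge1}r_k=r/2$. The total is at most

$$2\varepsilon+\frac23Lr^2+\frac16Lr^2+3\varepsilon+\frac72Lr^2\le5(\varepsilon+Lr^2).\qquad\square$$

The choice $r=\sqrt{\varepsilon/L}$ answers the question of the Introduction. It also gives a meaning to the stopping test of the Cauchy method. At the iterate $x_k$, that method considers $M_k(d)=\max_{j\in I_\varepsilon(x_k)}g_j(x_k)^Td$. It computes a direction $d_k$ such that $M_k(d_k)$ is at most $\eta$ times the minimum of $M_k$ over feasible directions with $\|d\|_\infty\le\Delta$. Here $\eta\in(0,1]$ and $\Delta>0$ are parameters.

**Corollary 3.1.** *Let $\varepsilon,L>0$.*

*(a) Let $x$ be $\varepsilon$-optimal. Assume that the closed ball with center $x$ and radius $\sqrt{\varepsilon/L}$ lies in $\Omega$ and that (9) holds on it. Then this ball contains a point $y$ such that*

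$$\operatorname{dist}_*(0,G_0(y))\le13\sqrt{L\varepsilon},\qquad |f(y)-f(x)|\le10\varepsilon.$$

*(b) Assume that $\Omega=\mathbb R^n$, $\|\cdot\|=\|\cdot\|_\infty$, and (9) holds everywhere. Then every iterate $x_k$ of the Cauchy method is within distance $\sqrt{\varepsilon/L}$ of a point $y$ such that*

$$\operatorname{dist}_*(0,G_0(y))\le\frac{|M_k(d_k)|}{\eta\Delta}+13\sqrt{L\varepsilon}.$$

*Proof.* For (a), take $v=0$ in Theorem 3.1. For (b), the minimax theorem shows that the minimum of $M_k$ over $\|d\|_\infty\le\Delta$ is $-\Delta\operatorname{dist}_*(0,G_\varepsilon(x_k))$. So $G_\varepsilon(x_k)$ contains a vector $v$ with $\|v\|_*\le|M_k(d_k)|/(\eta\Delta)$, and Theorem 3.1 applies to it. $\square$

The set $G_0(y)$ is defined by means of the $f_j$, and it may be larger than the Clarke subdifferential $\partial f(y)$. The following theorem shows that this is exceptional.

**Theorem 3.2.** *Assume that the $f_j$ are continuously differentiable. If the gradients $g_j(y)$, $j\in I_0(y)$, are affinely independent, then $G_0(y)=\partial f(y)$.*

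*If the $f_j$ are of class $C^n$ on $\mathbb R^n$, then, for almost every $s\in\mathbb R^m$, the functions $f_j+s_j$ have this independence property at every point. For those shifted functions, $G_0(y)$ may be replaced by $\partial f(y)$ in Theorems 2.1 and 3.1 and in their corollaries.*

*Proof.* Near $y$, the function $f$ is a continuous selection of the $f_j$, $j\in I_0(y)$. Hence $\partial f(y)\subset G_0(y)$; see [9, Proposition 4.3.1].

Conversely, let $j\in I_0(y)$, and let $q=p-|\{i\mid f_i(y)<f(y)\}|$. Then $1\le q\le|I_0(y)|$. By affine independence, the differences between the numbers $g_i(y)^Td$, $i\in I_0(y)$, can be prescribed arbitrarily. Choose $d$ so that these numbers are distinct and $g_j(y)^Td$ is the $q$-th smallest. For small $\alpha>0$, $f$ coincides with $f_j$ in a neighborhood of $y+\alpha d$. So $g_j(y)$ is a limit of gradients of $f$ and belongs to $\partial f(y)$. Since $\partial f(y)$ is convex, $G_0(y)\subset\partial f(y)$.

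For the second statement, fix a set $K$ with $|K|\ge2$ and an index $i\in K$. By Sard's theorem, for almost every $s$ the vector $(s_i-s_j)_{j\in K\setminus\{i\}}$ is a regular value of the map $(f_j-f_i)_{j\in K\setminus\{i\}}$. For such $s$, the gradients indexed by $K$ are affinely independent wherever the shifted functions indexed by $K$ are tied. There are finitely many sets $K$, so the proof is complete. $\square$

The conclusion about Clarke subgradients is peculiar to order values. Let $\mathcal F$ be a nonempty family of nonempty subsets of $\{1,\dots,m\}$, none of which contains another, and define

$$f_{\mathcal F}=\min_{S\in\mathcal F}\max_{j\in S}f_j.$$

Every function built from the $f_j$ by maxima and minima has this form. The Order-Value function corresponds to the family of all sets with $p$ elements.

**Theorem 3.3.** *Assume that there is no $p$ for which $\mathcal F$ is the family of all sets with $p$ elements. Then there are affine functions $f_1,\dots,f_m$ of one variable with the following property. For all shifts $|s_j|<1/2$, the function $f_{\mathcal F}$ built from the $f_j+s_j$ has derivative $1$ everywhere, although at some point it is equal to two of these functions whose derivatives are $1$ and $-1$.*

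*Proof.* Let $p$ be the smallest cardinality of a member of $\mathcal F$. Some set with $p$ elements is not a member, since otherwise these sets would be all the members. Any two sets with $p$ elements are connected by single exchanges. So there are $S\in\mathcal F$ with $|S|=p$, $i\in S$ and $j\notin S$ such that $S'=(S\setminus\{i\})\cup\{j\}$ is not in $\mathcal F$. By the choice of $p$, $S'$ contains no member of $\mathcal F$.

Define $f_i(y)=y$ and $f_j(y)=-y$. Put $f_\ell(y)=y-1$ for $\ell\in S\setminus\{i\}$, and $f_\ell(y)=y+1$ for the remaining indices. After shifting, the maximum over $S$ is $f_i+s_i$. Every member of $\mathcal F$ contains an index outside $S'$, and the function with that index is at least $f_i+s_i$. Hence $f_{\mathcal F}=f_i+s_i$. This function meets $f_j+s_j$ at one point. $\square$

## 4 Examples

In Examples 4.1 and 4.2 we take $n=2$, $m=5$, $p=3$, the norm $\|\cdot\|_\infty$, and a parameter $N\ge1$. The first three functions are equal, so that $f=f_1$.

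**Example 4.1.** (The constant 3 in (4) cannot be replaced by a number smaller than 2.) Let

$$f_1=f_2=f_3=N^2y_1+(N+1)y_2,\qquad f_4=1+y_1,\qquad f_5=-1-Ny_1.$$

Then $0\in G_1(0)$. All five functions are tied at a single point, whose second coordinate is $(2N-1)/(N+1)$. At any other point, $I_0(y)$ omits 4 or 5. If it omits 5, take $d=(1,0)$. If it omits 4, take $d=(-1/N,1)$. In both cases $\|d\|_\infty=1$ and $g_j^Td\ge1$ for all $j\in I_0(y)$. Therefore

$$\operatorname{dist}_*(0,G_0(y))\ge1\quad\text{whenever}\quad\|y\|_\infty<\frac{2N-1}{N+1}.$$

The last bound tends to 2 as $N\to\infty$.

**Example 4.2.** (The band cannot be replaced by an average.) For affine functions and $p=m$, the $\varepsilon$-subdifferential of convex analysis consists of the vectors $\sum\lambda_jg_j$, where $\lambda$ ranges over convex weights such that

$$\sum\lambda_j|f_j(x)-f(x)|\le\varepsilon. \tag{11}$$

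The theorem of [3] applies to this set, which contains $G_\varepsilon(x)$. One might expect (11) to suffice for all $p$, but it does not. Let

$$f_1=f_2=f_3=Ny_1+y_2,\qquad f_4=y_1,\qquad f_5=-N^2(1+y_1).$$

The weights $\lambda_4=N^2/(N^2+1)$ and $\lambda_5=1/(N^2+1)$ give $\sum\lambda_jg_j=0$ and satisfy (11) with $x=0$, $\varepsilon=1$. The only point where all the functions are tied has $y_2\ge(N-1)/2$. At every other point, one of the directions $(1,0)$ and $(-1/(2N),1)$ shows that $\operatorname{dist}_*(0,G_0(y))\ge1/2$. Since $N$ is arbitrary, no bound of the form $C\varepsilon/r$ follows from (11).

**Example 4.3.** (The order $\sqrt{L\varepsilon}$ is necessary.) Let $n=1$, $m=p=2$, $\omega=2\sqrt{L/\varepsilon}$, and

$$f_1(y)=\frac{\sqrt{L\varepsilon}}2\,y,\qquad f_2(y)=f_1(y)-\frac\varepsilon2-\frac\varepsilon4\sin(\omega y).$$

Then (9) holds. The origin is $\varepsilon$-optimal, because $2\in I_\varepsilon(0)$ and $f_2'(0)=0$. But $f_2<f_1$ everywhere, so $G_0(y)=\{\sqrt{L\varepsilon}/2\}$ for all $y$.

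**Example 4.4.** (The point may have to be sought uphill.) Let $n=1$, $m=2$, $p=1$, $f_1(y)=-y$ and $f_2(y)=y+\varepsilon$. The origin is $\varepsilon$-optimal. The only point with $\operatorname{dist}_*(0,G_0(y))<1$ is $y=-\varepsilon/2$, which maximizes $f$. So the maximization stage in the proof of Theorem 2.1 cannot be replaced by any descent procedure.

A constraint can block the uphill move of Example 4.4. The next theorem says exactly when the result survives at the boundary. We write $N_\Omega(y)$ for the normal cone of $\Omega$ at $y$.

**Theorem 4.1.** *Fix $m$, $p$ and a nonempty closed convex set $\Omega$. The following are equivalent.*

*(a) There is a constant $C$ such that, for all affine $f_1,\dots,f_m$, all $\varepsilon,r>0$ and every $\varepsilon$-optimal $x\in\Omega$, some $y\in\Omega$ satisfies*

$$\|y-x\|\le r,\qquad\operatorname{dist}_*\big(0,G_0(y)+N_\Omega(y)\big)\le\frac{C\varepsilon}r.$$

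*(b) Either $p=m$ or $\Omega$ is an affine subspace.*

*Proof.* Suppose that $\Omega=x+V$ for a linear subspace $V$. Apply Theorem 2.1 in $V$, with the induced norm. The dual norm of the restriction of a vector to $V$ is its distance to $V^\perp=N_\Omega(y)$. So (a) holds with $C=3$.

Suppose that $p=m$. For every $y\in\Omega$ there is $j\in I_\varepsilon(x)$ with $g_j^T(y-x)\ge0$, and hence $f(y)\ge f(x)-\varepsilon$. The Brøndsted–Rockafellar theorem, applied to the sum of $f$ and the indicator function of $\Omega$, gives (a) with $C=1$.

Finally, suppose that $p<m$ and $\Omega$ is not affine. Choose $x$ in the relative boundary of $\Omega$. There is a vector $a$ such that $a^T(y-x)\ge0$ on $\Omega$ and $a^T(\bar y-x)=2$ for some $\bar y\in\Omega$. Define

$$f_1(y)=\dots=f_{m-1}(y)=-a^T(y-x),\qquad f_m(y)=\varepsilon+a^T(y-x).$$

The point $x$ is $\varepsilon$-optimal, since $m\in I_\varepsilon(x)$ and no feasible direction decreases $f_m$. On $\Omega$ we have $f_m>f_1=f$, so $G_0(y)=\{-a\}$. Let $r=1/\|a\|_*$. If $y\in\Omega$, $\|y-x\|\le r$ and $\xi\in N_\Omega(y)$, then $(-a+\xi)^T(\bar y-y)\le-1$. Therefore

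$$\|-a+\xi\|_*\ge\frac1{\|\bar y-x\|+r}.$$

The right-hand side does not depend on $\varepsilon$, so (a) fails as $\varepsilon\to0$. $\square$

## 5 Conclusions

The band $I_\varepsilon(x)$ enters [2] as a device that keeps the steplengths away from zero. We have shown that, away from the boundary, it also certifies the presence of a nearby point that is nearly stationary with respect to the exactly active functions. This holds however many functions crowd the band and however degenerate their gradients are. The certificate concerns stationarity only, since the nearby point may be a maximizer.

The closest earlier results assume some form of approximate minimality. This is the case for the theorem of Brøndsted and Rockafellar [3] and for Ekeland's principle [5], from which we took the norm penalty in (1). Drusvyatskiy, Ioffe and Lewis [4] use Ekeland's principle to find a nearly stationary point close to a minimizer of a Taylor-like model. These tools cover the Minimax case, but they do not apply to the points of Example 4.4.

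Álvarez and Birgin [1] give complexity bounds for reaching an approximate form of the band condition. For general Lipschitz functions, Kornowski and Shamir [6] show that approaching a point with a small Clarke subgradient takes a number of oracle calls that is exponential in $n$. Thus a guarantee such as Corollary 3.1(b), combined with Theorem 3.2, has to rely on the structure of $f$.

Two ingredients have counterparts in discrete geometry. For affine functions in general position, the qualitative identity (8) follows from the work of Lee [7] and Welzl [10], where such points are counted by the $h$-vector of a polytope. That argument gives no estimate of their location. The termination argument of Lemma 2.1 is related to the way in which Matoušek [8] links solutions with different numbers of violated constraints. The passage from affine to smooth functions in Theorem 3.1 is an iteration of Lyusternik–Graves type.

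Two questions remain open. The best constant in (4), over all norms, lies between 2 and 3, and we have not determined it. Also, Theorem 4.1 shows that constrained problems with $p<m$ need a stronger test than $\varepsilon$-optimality if nearby stationarity is to be certified. It would be useful to find one that is as cheap to check.
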